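# LIPSCHITZ EXACT AUXILIARY FUNCTIONS FOR PROBLEMS WITH BOUNDED MULTIPLIERS: THE LEAST NUMBER OF POINTS AND THE BEST ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous, possibly nonconvex programs with $m$ inequalities and $p$ equalities whose Lagrange function has a saddle point and whose multiplier set is bounded. We construct an exact auxiliary function (EAF) that needs no estimate of the multipliers and uses the values of the objective and the constraints at $m+2p+1$ variable points. Among Lipschitz functions of such values, fewer points do not suffice for the whole class, and boundedness of the multiplier set cannot be dropped. For Lipschitz constant one, we find all linear error bounds for the objective whose coefficient is a nonincreasing, right-continuous function $a$ of a Slater-type multiplier bound. With at least $m+2p+1$ points, $a$ is attainable if and only if $a(0)+\int_0^\infty a\leqslant1$. With fewer points, the classical exact penalty function cannot be improved in this sense.

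**Key words:** nonlinear programming, exact auxiliary function, saddle point, error bound, Steinitz theorem.

**1. Introduction.** The subject of this paper is the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in X, \tag{1}$$

$$X=\{x\in P\mid g^i(x)\leqslant0,\ 1\leqslant i\leqslant m;\quad g^i(x)=0,\ m<i\leqslant m+p\}.$$

Here $P\subseteq R^n$, the functions $f$ and $g$ are continuous on $P$, and $m+p\geqslant1$. Let $X_*$ be the set of global solutions and $f_*$ the optimal value. Put $W=R^m_+\times R^p$ and

$$W_*=\{w\in W\mid f(x)+\langle w,g(x)\rangle\geqslant f_*\ \ \forall x\in P\}.$$

The saddle points of the Lagrange function are the elements of $X_*\times W_*$. By a *problem* we always mean a problem (1) that has a saddle point. The numbers $m$ and $p$ are fixed, while $n$ and $P$ are arbitrary.

We write $t_+=\max\{t,0\}$, measure distances in the maximum norm, and use the exterior penalty

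$$B(z)=\max\{0,z^1,\dots,z^m,|z^{m+1}|,\dots,|z^{m+p}|\}.$$

For $w\in W$ we have $\langle w,z\rangle\leqslant\|w\|_1B(z)$. Hence, if $\omega\geqslant\|w\|_1$ for some $w\in W_*$, then for all $x\in P$ and all $r$

$$f(x)-f_*+rB(g(x))\geqslant(f(x)-f_*)_++(r-\omega)B(g(x)). \tag{2}$$

Evtushenko and Zhadan (1990) call a function an exact auxiliary function if its set of global minimizers on $P$ is $X_*$. Their main theorem gives conditions for the exactness of $A(f(x),y)+B(g(x))$. Its basic case is the function of Eremin (1967) and Zangwill (1967), which we normalize as

$$H_r(x)=\frac{f(x)+rB(g(x))}{1+r}. \tag{3}$$

By (2), it is exact when $r>\|w\|_1$ for some $w\in W_*$. Evtushenko and Zhadan ask for a set of exact parameters so broad that one of its elements is easy to find. The sets they obtain, however, depend on the unknown multiplier.

Later work characterized the existence of an exact parameter by calmness or by localization (Burke, 1991; Rubinov and Yang, 2003; Dolgopolik, 2018; Jiao, Pham and Tuyen, 2025). The parameter must still exceed a threshold that depends on the problem. For convex programs, the threshold can be estimated from a known strictly feasible point and a lower bound on $f_*$ (Zangwill, 1967; Mangasarian, 1985). There are also reformulations without a threshold. They use a known interior point and a line search (Renegar, 2016; Grimmer, 2021), or projection onto a convex feasible set (Galvan, Sciandrone and Lucidi, 2021).

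We use only values of $f$ and $g$, but take them at several variable points. Put $\pi(x)=(f(x),g(x))$. A *convolution with $q$ auxiliary points* is a real function $\Phi$, the same for all problems, which generates

$$H(x,u,\xi)=\Phi(\pi(x),\pi(u_1),\dots,\pi(u_q),\xi),\qquad \bar H(x)=\inf_{u\in P^q,\ \xi}H(x,u,\xi).$$

The variable $\xi$ ranges over any fixed nonempty set. Our constructions do not use it, and the negative results show that it does not help. A convolution is *Lipschitz* with constant $K$ if, for each $\xi$, it is $K$-Lipschitz in the remaining arguments. It is *nonexpansive* if $K=1$. Some such normalization is needed to compare error bounds, because $H$ can be multiplied by any positive number.

**Definition 1.** The function $H$ is *exact* for a problem if $\bar H$ is finite and its set of minimizers on $P$ is $X_*$.

Thus $\bar H$ must be an EAF in the original sense. If $P$ is compact, $\Phi$ is continuous and $\xi$ is absent, this says that the $x$-components of the joint minimizers of $H$ form the set $X_*$.

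Sections 2 and 3 construct, for problems with bounded $W_*$, EAF that need no multiplier estimate. Neither convexity nor a strictly feasible point is required. Section 4 contains the main result, Theorem 3, which determines for every $q$ the error bounds that nonexpansive convolutions can attain.

Several ingredients are classical. Lemma 1a) extends the usual Slater estimate of multipliers to several points. The function $D$ below extends that of the method of centres (Huard, 1967). The count of points rests on a theorem of Steinitz (1916). Giving summable weights to all possible values of an unknown scale is familiar from universal coding (Elias, 1975). A logarithmic price for unknown constants also occurs, in a different model, in stochastic optimization (Carmon and Hinder, 2024).

**2. Auxiliary points and multiplier bounds.** Let $e_i$ be the coordinate vectors of $R^{m+p}$, and put

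$$E=\{e_1,\dots,e_m,\pm e_{m+1},\dots,\pm e_{m+p}\},\qquad N=|E|=m+2p,$$

$$S=\{w\in W\mid\|w\|_1=1\}.$$

Note that

$$\sum_{e\in E}\langle w,e\rangle_+=1\quad\forall w\in S. \tag{4}$$

For $u=(u_1,\dots,u_N)\in P^N$ and a scalar parameter $y$ define

$$F(u)=\max_jf(u_j),\qquad\tau(u)=\min_{w\in S}\max_j\big(-\langle w,g(u_j)\rangle\big),$$

$$D(u,y)=\max\{F(u)-y,\,-\tau(u)\},\qquad\delta(y)=-\inf_{u\in P^N}D(u,y).$$

The functions $F$, $\tau$ and $D$ are nonexpansive in the values $\pi(u_j)$. Our parameter set will be

$$Y=\{y\mid\delta(y)>0\}=(y_0,+\infty),\qquad y_0=\inf\{F(u)\mid\tau(u)>0\}.$$

For $y\in Y$ put

$$\Omega(y)=\frac{y-f_*}{\delta(y)}-1.$$

This number enters the estimates only. It is not needed to form the auxiliary functions.

**Lemma 1.** a) If $d=-D(u,y)>0$, then $(1+\|w\|_1)d\leqslant y-f_*$ for all $w\in W_*$. Consequently, for $y\in Y$ the number $\delta(y)$ is finite and $\|w\|_1\leqslant\Omega(y)$ for all $w\in W_*$.

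b) Let $Q\subseteq P$. If no $w\in S$ satisfies $\langle w,g(x)\rangle\geqslant0$ for all $x\in Q$, then $\tau(u)>0$ for some $u\in Q^N$.

c) The set $Y$ is nonempty if and only if $W_*$ is bounded.

**Proof.** a) Since $\tau(u)\geqslant d$, some $j$ satisfies $\langle w,g(u_j)\rangle\leqslant-d\|w\|_1$. Then

$$f_*\leqslant f(u_j)+\langle w,g(u_j)\rangle\leqslant y-d-d\|w\|_1.$$

b) No nonzero vector has a nonnegative inner product with every element of $G=g(Q)\cup\{e_1,\dots,e_m\}$. So $G$ generates $R^{m+p}$ as a convex cone. By Carathéodory's theorem, $-(e_1+\dots+e_m)$ is a positive combination of $k$ linearly independent elements of $G$, where $k=0$ if $m=0$.

These $k$ vectors and $e_1,\dots,e_m$ have a vanishing combination with all coefficients positive. The cone they generate is therefore a subspace $U$, and $\dim U\geqslant\max\{k,m\}$.

Steinitz's theorem states that a set generating an $l$-dimensional space as a convex cone has a subset of at most $2l$ elements that also generates it. Apply it to the image of $g(Q)$ in $R^{m+p}/U$. In total we obtain at most

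$$k+2(m+p-\dim U)\leqslant m+2p$$

vectors $g(u_j)$, $u_j\in Q$, which together with $e_1,\dots,e_m$ generate $R^{m+p}$. Repeat points if there are fewer than $N$. Each $w\in S$ has a negative inner product with some generator, and this generator is not one of $e_1,\dots,e_m$. Since $S$ is compact, $\tau(u)>0$.

c) If $Y\ne\emptyset$, then $W_*$ is bounded by a). If $Y=\emptyset$, then by b) some $w\in S$ satisfies $\langle w,g\rangle\geqslant0$ on $P$. In that case $W_*+\lambda w\subseteq W_*$ for all $\lambda\geqslant0$. ∎

Multiplying the constraints by positive numbers can make nonzero multipliers arbitrarily large, but it does not change $Y$. If $W_*$ is bounded, every $y$ with $f<y$ on $P$ belongs to $Y$. Moreover, $Y=(f_*,+\infty)$ in each of the following cases:

- some $x_*\in X_*$ is interior to $P$, $g$ is continuously differentiable near $x_*$, and the Mangasarian–Fromovitz condition holds there;
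- $P$ and the inequality constraints are convex, the equality constraints are affine, and $W_*$ is bounded.

Indeed, $y_0\geqslant f_*$ by Lemma 1a). Suppose that $w\in S$ and $\langle w,g\rangle\geqslant0$ near $x_*$ in $P$. Then $x_*$ is a local minimizer of $\langle w,g\rangle$ with value zero. In the first case this contradicts the Mangasarian–Fromovitz condition. In the second case the minimum is global, so $W_*$ is unbounded. Hence Lemma 1b) applies to every neighbourhood of $x_*$ in $P$, and $y_0=f_*$.

If $p=0$ and $g^i(\bar x)\leqslant-\gamma<0$ for all $i$, then $y=f(\bar x)+\gamma$ gives $\Omega(y)\leqslant(f(\bar x)-f_*)/\gamma$. The right-hand side is the classical Slater bound.

**3. EAF with auxiliary points.** A *profile* is a nonincreasing, right-continuous function $a:[0,\infty)\to[0,\infty)$ with $a(0)>0$. In this section we assume that

$$a(0)+\int_0^\infty a(\omega)\,d\omega\leqslant1. \tag{5}$$

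Let $\mu$ be the measure on $(0,\infty)$ with $\mu((\omega,\infty))=a(\omega)$. By Fubini's theorem,

$$b(\omega):=\int_\omega^\infty a(r)\,dr=\int_{(\omega,\infty)}(r-\omega)\,d\mu(r).$$

In particular, (5) means that $\int(1+r)\,d\mu(r)\leqslant1$. Define

$$H(x,u,y)=\int\max\big\{f(x)-y+rB(g(x)),\ (1+r)D(u,y)\big\}\,d\mu(r). \tag{6}$$

This is a mixture of classical penalty functions. The second entry of the maximum switches off the terms whose coefficient $r$ may be too small.

**Theorem 1.** Let the profile $a$ satisfy (5). For each $y$, formula (6) defines a nonexpansive convolution with $m+2p$ auxiliary points. For every problem and all $y\in Y$, $x\in P$, $x_*\in X_*$, the function $\bar H$ is finite and

$$\bar H(x,y)-\bar H(x_*,y)\geqslant a(\Omega(y))\,(f(x)-f_*)_++b(\Omega(y))\,B(g(x)). \tag{7}$$

Thus $H$ is exact whenever $a(\Omega(y))>0$. If $a$ is positive everywhere, $H$ is exact for all $y\in Y$.

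**Proof.** The integrand is $(1+r)$-Lipschitz in the values of $f$ and $g$. So the convolution is finite and nonexpansive.

The function $H$ depends on $u$ only through $D$, and is continuous and nondecreasing in $D$. Therefore $\bar H$ is obtained by replacing $D$ with $-d$, where $d=\delta(y)$. Put $\omega=(y-f_*)/d-1$. At $x_*$ the integrand equals

$$\max\{-(1+\omega)d,\ -(1+r)d\}.$$

For $r\leqslant\omega$ this is the second entry, which bounds the integrand from below at every $x$.

For $r>\omega$ it is the first entry, $f_*-y$. Passing from $x_*$ to $x$ then increases the integrand by at least $f(x)-f_*+rB(g(x))$. By Lemma 1a), inequality (2) holds with this $\omega$. Integrating it over $r>\omega$ gives (7).

If $a(\omega)>0$, then $b(\omega)>0$ by right continuity. The right-hand side of (7) is then positive for $x\notin X_*$. Since $\bar H$ is constant on $X_*$, exactness follows. ∎

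The same computation applies to a fixed $u$ with $d=-D(u,y)>0$. With $\omega=(y-f_*)/d-1$ it gives $-d\leqslant H(x_*,u,y)<0$ and

$$H(x,u,y)-H(x_*,u,y)\geqslant a(\omega)(f(x)-f_*)_++b(\omega)B(g(x)). \tag{8}$$

Here are two positive profiles for which (5) is an equality:

$$a_1(\omega)=\frac1{2(1+\omega)^2},\qquad a_2(\omega)=\frac{\kappa}{1+\kappa}\cdot\frac1{(1+\omega)\,(1+\ln(1+\omega))^{1+\kappa}},\quad\kappa>0.$$

For $a_1$, the substitution $s=1/(1+r)$ turns (6) into an elementary function:

$$H=D+\frac{\alpha_+^2-\beta_+^2}{2(\alpha-\beta)},\qquad\alpha=f(x)-y-D,\quad\beta=B(g(x))-D.$$

The fraction is read as $\alpha_+$ when $\alpha=\beta$. The profile $a_2$ is within a logarithmic factor of $1/(1+\omega)$, the coefficient that (3) approaches when a multiplier bound $\omega$ is known in advance.

For a general problem the number $y_0$ may be unknown. The parameter can then be removed altogether. Put

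$$H^0(x,u)=\frac{\min\{H(x,u,F(u)+1),\,0\}}{1+|F(u)|}. \tag{9}$$

**Theorem 2.** Let the profile $a$ be positive everywhere and satisfy (5). Then (9) defines a Lipschitz convolution with $m+2p$ auxiliary points that is exact for every problem with bounded $W_*$.

**Proof.** For $y=F(u)+1$ we have $-D(u,y)=\min\{1,\tau(u)\}$. So the numerator lies in $[-1,0]$, and $H^0$ is a product of two bounded Lipschitz functions of the values.

If $\tau(u)\leqslant0$, then $H^0(\cdot,u)=0$. If $\tau(u)>0$, then (8) applies. In both cases $H^0(x,u)\geqslant H^0(x_*,u)$. By Lemma 1c), the number $\gamma=-\inf_uH^0(x_*,u)$ is positive. It is the same for all $x_*\in X_*$.

Fix $x\in P\setminus X_*$. If $H^0(x_*,u)>-\gamma/2$, then also $H^0(x,u)>-\gamma/2$. Otherwise

$$\min\{1,\tau(u)\}\geqslant\gamma/2,\qquad1+|F(u)|\leqslant2/\gamma.$$

The number $\omega$ in (8) is then at most $(2/\gamma)(2/\gamma+|f_*|)$. So the right-hand side of (8) is at least some $\eta>0$ independent of $u$, and

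$$H^0(x,u)\geqslant\min\{-\gamma+\eta\gamma/2,\ 0\}.$$

The two cases together give $\inf_uH^0(x,u)>-\gamma$. ∎

If $P$ is closed and unbounded, one may add $\|u\|$ to the denominator of (9). The resulting function tends to zero as $u\to\infty$, so at $x=x_*$ its minimum over $u$ is attained. By (8), the $x$-components of its joint minimizers form the set $X_*$.

**4. Attainable error bounds and the least number of points.** We now fix $y$ and consider arbitrary convolutions, which may depend on $y$ in any way.

**Definition 2.** A convolution *attains* the profile $a$ if, for every problem with $y\in Y$ and $a(\Omega(y))>0$, it is exact and

$$\bar H(x)-\bar H(x_*)\geqslant a(\Omega(y))\,(f(x)-f_*)_+\quad\forall x\in P,\ \forall x_*\in X_*. \tag{10}$$

Put $r_a=\sup\{\omega\mid a(\omega)>0\}\in(0,+\infty]$. By right continuity, $a(\omega)>0$ if and only if $\omega<r_a$.

**Theorem 3.** Let $a$ be a profile. A nonexpansive convolution with $q$ auxiliary points that attains $a$ exists if and only if

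$$a(0)+\int_0^\infty a(\omega)\,d\omega\leqslant1\qquad\text{in the case }q\geqslant m+2p,$$

$$a(0)\,(1+r_a)\leqslant1\qquad\text{in the case }q<m+2p.$$

In the first case the profile is attained by (6). In the second it is attained by the classical function (3) with $r=r_a$.

We first prepare test problems. Adding a constant to $f$, we may take $y=0$ in all proofs of this section. For a set $I$ of points $v=(t,z)\in R^1\times R^{m+p}$, *problem $I$* has $P=I$, $f=t$ and $g=z$. Write $f_*(I)$ for its optimal value and $\Omega_I$ for its number $\Omega(0)$. Put

$$M_I(v)=\inf_{v_1,\dots,v_q\in I,\ \xi}\Phi(v,v_1,\dots,v_q,\xi),\qquad V(I)=\inf_{v\in I}M_I(v).$$

Thus $M_I$ is the function $\bar H$ of problem $I$. If $I\subseteq J$, then $M_J\leqslant M_I$. If $\Phi$ has Lipschitz constant $K$ and every point of $J$ is within distance $\varepsilon$ of $I$, then

$$M_I\leqslant M_J+K\varepsilon,\qquad V(I)\leqslant V(J)+K\varepsilon. \tag{11}$$

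**Lemma 2.** Let $e\in E$ and $d>0$. Suppose that $I$ contains $(-d,-de)$ and all points $(-d,-Te')$ with $T>0$, $e'\in E\setminus\{e\}$. Then $\delta(0)\geqslant d$ for problem $I$.

**Proof.** For a fixed $T$, let $u$ consist of these $N$ points, so that $F(u)=-d$. For $w\in S$ put $\sigma=\max_j(-\langle w,g(u_j)\rangle)$. By (4), $\sigma>0$ and $1\leqslant\sigma\,(1/d+(N-1)/T)$. Hence $\tau(u)\geqslant(1/d+(N-1)/T)^{-1}$. Let $T\to\infty$. ∎

**Proof of Theorem 3.** *Sufficiency.* For $q\geqslant N$, use Theorem 1 and ignore the surplus points. For $q<N$, use (3) with $r=r_a$ and ignore all auxiliary points. This function is nonexpansive. If $\Omega(y)<r_a$, then by Lemma 1a) and (2) it is exact, and (10) holds with the coefficient $1/(1+r_a)\geqslant a(0)$.

*Necessity of (5), for every $q$.* Let a nonexpansive $\Phi$ attain $a$. Suppose that $I\subseteq J$ and that both problems satisfy $0\in Y$ and $\Omega(0)<r_a$. For a solution $v$ of problem $I$ we have $V(I)=M_I(v)\geqslant M_J(v)$. Applying (10) to problem $J$, we get

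$$V(I)-V(J)\geqslant a(\Omega_J)\,\big(f_*(I)-f_*(J)\big). \tag{12}$$

For $\omega\geqslant0$ and $d>0$ consider the polyhedron

$$C(\omega,d)=\{(t,z)\mid z^1+d\geqslant0,\ \ t+d+\omega(z^1+d)\geqslant0\}.$$

This problem has the solution $(-(1+\omega)d,\,0)$ and the multiplier $\omega e_1$. Lemma 2 with $e=e_1$ gives $\delta(0)\geqslant d$, and Lemma 1a) gives the opposite inequality. Hence $0\in Y$ and $\Omega_{C(\omega,d)}=\omega$.

Fix $0<r<r_a$ and $d>1$. The values of $V$ below are finite, by exactness. The sets $C(\omega,d)$ increase with $\omega$. Add the inequalities (12) along a partition of $[0,r]$ and refine the partition. Since $a$ is monotone, the sums converge to its integral, and

$$V(C(0,d))-V(C(r,d))\geqslant d\int_0^ra(\omega)\,d\omega.$$

Since $C(0,1)\subseteq C(0,d)$, inequality (12) also gives

$$V(C(0,1))-V(C(0,d))\geqslant a(0)(d-1).$$

Finally, $C(r,d)$ is the translate of $C(r,1)$ by $-(d-1)(1,e_1)$. By (11),

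$$V(C(r,d))-V(C(r,1))\geqslant-(d-1).$$

The sum of these three inequalities is

$$V(C(0,1))-V(C(r,1))\geqslant d\int_0^ra(\omega)\,d\omega+(a(0)-1)(d-1).$$

Its left-hand side does not depend on $d$. Divide by $d$, let $d\to\infty$, and then let $r\to r_a$. This gives (5).

*Necessity for $q<N$.* Let $Z$ be the union of the coordinate axes of $R^{m+p}$. Take $0<\omega\leqslant r<r_a$, put $\varepsilon=\omega/(1+r)$, and define

$$I_\varepsilon=\big([-1,\infty)\times Z\big)\ \cup\ \big([-1-\omega,\infty)\times(\{0\}\cup\varepsilon E)\big).$$

Problem $I_\varepsilon$ has the solution $v_*=(-1-\omega,0)$ and the multiplier zero. Lemma 2 with $d=1$ shows that $0\in Y$ and $\Omega_{I_\varepsilon}\leqslant\omega$. Let $\bar v=(-1,0)$. We claim that

$$M_{I_\varepsilon}(\bar v)\leqslant M_{I_\varepsilon}(v_*)+K\varepsilon. \tag{13}$$

Here $K=1$, but we keep the letter for later use.

Take any $\xi$ and any $v_j=(t_j,z_j)\in I_\varepsilon$, $1\leqslant j\leqslant q$. Each $z_j$ lies on a coordinate axis, so $\langle e,z_j\rangle<0$ for at most one $e\in E$. Since $q<|E|$, some $e\in E$ satisfies $\langle e,z_j\rangle\geqslant0$ for all $j$. Put

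$$J=\{(t,z)\in I_\varepsilon\mid t+r\langle e,z\rangle\geqslant-1\}.$$

Problem $J$ has the solution $\bar v$ and the multiplier $re$. Lemma 2 applies with this $e$ and $d=1/(1+r)$, so $0\in Y$ and $\Omega_J\leqslant r$. The convolution is therefore exact for problem $J$, and $M_J(\bar v)=V(J)$.

Now move the points $v_*,v_1,\dots,v_q$ into $J$. Those with $t\geqslant-1$ are already there. Replace each point $(t,z)$ with $t<-1$ by $(t+\varepsilon,\varepsilon e)$. The new point lies in $J$, because it lies in $I_\varepsilon$ and

$$t+\varepsilon+r\varepsilon=t+\omega\geqslant-1.$$

For a replaced point we have $z\in\{0\}\cup\varepsilon E$ and $z\ne-\varepsilon e$. It has therefore moved by at most $\varepsilon$ in the maximum norm. Consequently,

$$M_{I_\varepsilon}(\bar v)\leqslant M_J(\bar v)=V(J)\leqslant\Phi(v_*,v_1,\dots,v_q,\xi)+K\varepsilon.$$

Taking the infimum over $v_1,\dots,v_q$ and $\xi$ proves (13).

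On the other hand, (10) gives $M_{I_\varepsilon}(\bar v)-M_{I_\varepsilon}(v_*)\geqslant a(\omega)\,\omega$. Hence $a(\omega)(1+r)\leqslant1$. It remains to let $\omega\to0$ and $r\to r_a$. ∎

In particular, no number of points makes a profile $c/(1+\omega)$ attainable. The profile $a_2$ also shows the right power of the logarithm: the exponent $1+\kappa$ cannot be replaced by $1$, whatever the constant factor.

The next theorem shows that neither the number of points nor the boundedness assumption in Theorems 1 and 2 can be relaxed, even if no error bound is required.

**Theorem 4.** Fix $y$. Suppose that a Lipschitz convolution with $q$ auxiliary points is exact for every problem with $y\in Y$. Then:

a) $q\geqslant m+2p$;

b) in every problem with unbounded $W_*$, each feasible point $x$ with $f(x)<y$ minimizes $\bar H$, whether or not it is a solution.

**Proof.** a) Suppose that $q<N$. The proof of (13) used only the Lipschitz property and exactness for the problems $J$. So (13) holds with $\omega=1$ for every $r\geqslant1$.

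Let $I_0$ be the set $I_\varepsilon$ with $\varepsilon=0$. By Lemma 2, problem $I_0$ satisfies $0\in Y$. We have $I_0\subseteq I_\varepsilon$, and each point of $I_\varepsilon$ is within $\varepsilon$ of $I_0$. By (11) and (13),

$$M_{I_0}(\bar v)\leqslant M_{I_\varepsilon}(\bar v)+K\varepsilon\leqslant M_{I_\varepsilon}(v_*)+2K\varepsilon\leqslant M_{I_0}(v_*)+2K\varepsilon.$$

Letting $r\to\infty$ gives $M_{I_0}(\bar v)\leqslant M_{I_0}(v_*)$. This contradicts exactness, since $v_*$ solves problem $I_0$ and $\bar v$ does not.

b) The unbounded closed convex set $W_*$ has a recession direction $w\in S$. It satisfies $\langle w,g\rangle\geqslant0$ on $P$. Put $I=\pi(P)$ and $\bar v=(\bar t,\bar z)=\pi(x)$. Then $\bar t<0$, and $\langle w,\bar z\rangle=0$ because $x$ is feasible.

Take any $\xi$, any $v_j=(t_j,z_j)\in I$, $0\leqslant j\leqslant q$, and $0<\varepsilon<-\bar t$. Choose $r\geqslant1$ such that $t_j+r\varepsilon\geqslant\bar t$ for all $j$, and put

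$$J=\{(t,z)\mid\operatorname{dist}((t,z),I)\leqslant\varepsilon,\ \ t+r\langle w,z\rangle\geqslant\bar t\}.$$

Problem $J$ has the solution $\bar v$ and the multiplier $rw$. The set $J$ contains the $N$ points $(\bar t+\varepsilon,\ \bar z-\varepsilon e/r)$, $e\in E$. For these points $F<0$, and $\tau>0$ by (4) and the feasibility of $x$. Hence $0\in Y$ for problem $J$, and $M_J(\bar v)=V(J)$.

The points $(t_j,\ z_j+\varepsilon\operatorname{sign}w)$, with the sign taken componentwise, also lie in $J$. Therefore

$$M_I(\bar v)\leqslant M_J(\bar v)+K\varepsilon\leqslant\Phi(v_0,\dots,v_q,\xi)+2K\varepsilon.$$

Let $\varepsilon\to0$ and take the infimum over $v_0,\dots,v_q$ and $\xi$. We obtain $\bar H(x)\leqslant\inf_P\bar H$. ∎

We add two remarks on Theorem 3.

First, it remains true if only problems with $P=R^n$, for one fixed $n\geqslant1$, are admitted. The same holds for Theorem 4a). Each test set in these proofs is a path-connected countable union of polytopes. By joining Peano curves, it can be written as $\pi(R^n)$ with $\pi$ continuous. All quantities in the proofs depend only on this image.

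Second, the number $\Omega(y)$ in (10) cannot usefully be replaced by the norm of the multiplier, even when the multiplier is unique. Suppose that a nonexpansive convolution satisfies Definition 2 with this change for all problems with a unique multiplier. Put $C_s(\omega)=C(\omega,1)-(s,0)$ for $s\geqslant0$. These problems satisfy $0\in Y$ and have the unique multiplier $\omega e_1$. For $r<r_a$, the argument for (12) gives

$$V(C_s(r))\leqslant V(C_s(0))\leqslant V(C_0(0))-a(0)s.$$

Translation by $\frac s{1+r}(1,e_1)$ maps $C_s(r)$ into $C_0(r)$, so $V(C_s(r))\geqslant V(C_0(r))-s/(1+r)$. Letting $s\to\infty$ yields $a(0)(1+r)\leqslant1$. Under this stronger requirement, no number of points improves on (3).

**5. Summary and concluding remarks.** For problems with a saddle point and a bounded multiplier set, the dependence on the multiplier in the theorem of Evtushenko and Zhadan can be removed. Among Lipschitz convolutions, doing so for the whole class takes exactly $m+2p$ auxiliary points. At the same number of points, the profiles attained by nonexpansive convolutions change from those of the classical penalty function to all profiles satisfying (5). Further points add no new profiles.

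The negative results concern functions that see the problem only through values of $f$ and $g$, and guarantees that hold uniformly over all problems. They do not cover functions that use derivatives, projections or the coordinates of the points. The functions (6) and (9) are nonsmooth and have $(m+2p+1)n$ variables, and no claim is made about the cost of minimizing them.
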